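# Thompson Sampling from the Effective Pareto Front Without Computing It

Claude

*Autonomous unpublished manuscript*

## Abstract

The `MOL-TS` algorithm of Park, Ann and Oh plays a uniformly random arm from the effective Pareto front of its sampled rewards. We ask whether drawing such an arm is cheaper than computing the front, when arms are subsets of $d$ items accessed through a linear optimization oracle. The true front can have $2^{\Omega(d)}$ arms. We show that with $L$ objectives the sampled front at round $t$ has expected size $O((d\,t^{1/4})^{L-1})$. The underlying smoothed bound is tight up to logarithms, and is the square root of the best published bound for plain Pareto fronts. For polylogarithmic $d$, listing the front takes $t^{(L-1)/4\pm o(1)}$ oracle calls in the worst case, and so does drawing one exactly uniform arm. Allowing an inverse-polynomial error lowers the exponent for every $L$. For two or three objectives it halves the exponent, and this is optimal.

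## 1 Introduction

In a multi-objective bandit no arm need be best in every objective, so algorithms commonly play a uniformly random arm from an estimated front [2, 3]. Park, Ann and Oh [1] combine this rule with Thompson sampling. Their algorithm, `MOL-TS`, scores arms with Gaussian parameter samples and keeps the *effective Pareto front*: the arms that no mixture of arms dominates.

They list as an advantage that `MOL-TS` can choose from the front without computing it. Their pseudocode, however, first forms the front and then draws from it. The difference matters when arms are paths, matchings or other combinatorial objects. Single-objective Thompson sampling then needs one call to an optimization routine per round. A front may be exponentially large, and optimizing a random weighting of the objectives does not give a uniform arm.

We therefore ask: **how many optimization calls does one round of `MOL-TS` need, and is drawing from the front cheaper than listing it?** Our contributions are as follows.

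- **The algorithm's own noise keeps its front small.** Suppose $L$ linear objectives on a subset of $\{0,1\}^d$ have independent coefficients in $[-1,1]$ with densities at most $\phi$. Then the effective front has expected size $O((d\sqrt\phi)^{L-1})$, and both exponents are optimal (Theorem 1).
- **Exact selection has the same worst-case exponent as listing**, for every $L$ (Theorems 2 and 3).
- **Almost exact selection is polynomially cheaper**, for every $L$. Our algorithm has the optimal exponent for $L\le3$. For $L\ge4$ our upper and lower bounds do not meet.

The table gives the worst-case number of calls at round $t$, for polylogarithmic $d$ and up to factors $t^{o(1)}$.

| Objectives | Listing, or exact selection | Selection with error $t^{-O(1)}\le\varepsilon\le1/4$ |
|---|---|---|
| $L=2$ | $t^{1/4}$ | $t^{1/8}$ |
| $L=3$ | $t^{1/2}$ | $t^{1/4}$ |
| $L\ge4$ | $t^{(L-1)/4}$ | between $t^{\underline\alpha(L-1)/4}$ and $t^{\overline\alpha(L-1)/4}$ |

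Here

$$\underline\alpha=\max_{p\in\mathbb N,\ 1\le p\le L/2}\frac{L-p}{L-2+\lceil L/p\rceil}\ge\frac12,\qquad \overline\alpha=1-\frac1{\lfloor L/2\rfloor+1}.$$

## 2 Related works

Uniform play on an estimated front goes back to Drugan and Nowé [2], and Lu et al. [3] use it for generalized linear rewards. Recent work studies information-theoretic regret bounds [4] and balanced play among Pareto optimal arms [5]. These analyses are statistical. We know of no earlier study of the oracle cost of the selection step.

The smoothed size of the plain Pareto front was studied by Beier and Vöcking [6] and Röglin and Teng [7]. With $k=L-1$, Moitra and O'Donnell [8] proved the bound $O(d^{2k}\phi^{k(k+1)/2})$. Brunsch and Röglin [9] proved $O(d^{2k}\phi^k)$ for quasiconcave densities. These results allow one arbitrary objective, whereas ours perturbs all $L$.

Closest to Theorem 1, Kelner and Nikolova [10] gave a polynomial bound on the number of vertices of a perturbed low-dimensional projection of an integral polytope. We have not found the exponent $\phi^{k/2}$ in this literature. Bach and Huiberts [11] obtained a square-root noise dependence for planar shadows of perturbed linear programs, by balancing edge lengths against angles. Our Cauchy–Schwarz step is a relative of that argument.

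We borrow several tools. Our listing routine is essentially the dual Benson method [12, 13], and Lemma 1 adapts the generalized winner gap of [7]. Our addresses are Minty's parametrization [14], used as in Dudley's approximation of convex bodies [15]. The potential in Lemma 4 comes from contextual search [16]. The lower bounds use hiding sets [17], random subset sums [18], and samples on spheres in complementary subspaces, a configuration related to [19].

## 3 Preliminaries

### 3.1 Notations

The number of objectives $L\ge2$ is fixed, and $k=L-1$. The letter $C$ denotes positive constants depending only on $L$, which may change between occurrences. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal S^L$ for the probability simplex in $\mathbb R^L$.

A random vector is *$\phi$-smooth* if its law is a mixture of product laws whose coordinate densities are at most $\phi$. A Gaussian with covariance $\succeq\sigma^2I$ is $(1/\sigma)$-smooth, since it has an independent $\mathcal N(0,\sigma^2I)$ summand.

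### 3.2 Problem settings

At round $t$ an adversary offers a nonempty set $\mathcal A_t\subseteq\{0,1\}^d$. Arm $a$ has context $x_a=a/\sqrt d$ and mean reward $x_a^\top\theta_*^{(\ell)}$ in objective $\ell$. The agent accesses $\mathcal A_t$ only through an *oracle*. Given any $\theta\in\mathbb R^d$, the oracle returns the lexicographically largest maximizer of $a^\top\theta$ over $\mathcal A_t$. We count oracle calls and allow real arithmetic.

### 3.3 The sampled effective Pareto front

Let $V_t=\lambda I+\sum_{i<t}x_{a_i}x_{a_i}^\top$, and let $\hat\theta_t^{(\ell)}$ be the ridge estimates. After $\mathcal A_t$ is chosen, `MOL-TS` draws independent samples

$$\tilde\theta_m^{(\ell)}\sim\mathcal N(\hat\theta_t^{(\ell)},c^2V_t^{-1}),\qquad c=R\sqrt{d\log\frac{1+(t-1)/(\lambda d)}{\delta/L}}+\sqrt\lambda,$$

for $\ell\in[L]$ and $m\in[M]$. In [1], $M=O(\log L)$; we allow any $M$. With $y_m^{(\ell)}=\tilde\theta_m^{(\ell)}/\sqrt d$, the score vector $\tilde\mu_a$ has entries $\tilde\mu_a^{(\ell)}=\max_m a^\top y_m^{(\ell)}$.

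**Definition 1 (Effective Pareto front [1]).** The front $\tilde{\mathcal C}_t$ consists of the arms whose score vector is not dominated by a convex combination of score vectors.

Equivalently, $a\in\tilde{\mathcal C}_t$ if and only if $a$ maximizes $w^\top\tilde\mu_a$ for some $w$ with positive entries (Appendix D).

**Definition 2 (Selector).** Fix a history. A selector receives the samples, calls the oracle, and outputs an arm. It has *error* $\varepsilon$ if, for every arm set, the total variation distance between its output law and the uniform law on $\tilde{\mathcal C}_t$ is at most $\varepsilon$ on average over the samples. It is *exact* if it has error $0$.

## 4 Algorithm: `Address-Select`

Write weights as $w=(u,1-\sum_iu_i)$, with $u$ in the simplex $U=\{u\in\mathbb R_{\ge0}^k:\sum_iu_i\le1\}$. Put

$$f_a(u)=w^\top\tilde\mu_a,\qquad g_a=\nabla f_a,\qquad f=\max_{a\in\mathcal A_t}f_a.$$

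Arm $a$ is *$\gamma$-optimal* at $u$ if $f_a(u)\ge f(u)-\gamma$. We use three deterministic subroutines, with ties broken by fixed rules.

- `Near`$(u,\gamma)$ lists the $\gamma$-optimal arms at $u$ (Lemma 3). We call one use of it a *probe*.
- `Test`$(a)$ starts with $P=U$. It rejects if $P$ is empty or if the centroid $u$ of $P$, taken in its affine hull, lies on $\partial U$. Otherwise it runs `Near`$(u,0)$. If $a$ is a maximizer, it returns $u(a):=u$. If not, it takes a maximizer $a'$, replaces $P$ by $P\cap\{f_a\ge f_{a'}\}$, and repeats.
- `List` maintains a set $S$ of arms and the function $f_S=\max_{a\in S}f_a$. It runs `Near`$(u,0)$ first at an arbitrary point, and afterwards at unprobed vertices of the epigraph of $f_S$ over $U$. Whenever $f(u)>f_S(u)$, it adds the maximizer with the largest sum of scores. It stops when every vertex has been probed.

Given a scale $B$, the *address* of a front arm is $Bu(a)+g_a\in\mathbb R^k$. To find the arms whose addresses are near $z$, we minimize the convex function

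$$G_z(u)=f(u)+\tfrac B2\|u\|^2-z^\top u\qquad(u\in U).$$

**Algorithm 1: `Address-Select`**

*Input:* the samples, parameters $B,\gamma,Q,\varepsilon$, and a budget of calls.

1. Take a $\sqrt{\gamma B}$-net $Z$ of $[-2B,3B]^k$ with $|Z|\le C(B/\gamma)^{k/2}$. Set $n=Q|Z|$.
2. Run `List` for at most $Cn^{\overline\alpha}$ probes. If it finishes, output a uniform arm of the front.
3. Otherwise repeat the following trial $\lceil n^{\overline\alpha}\log(2/\varepsilon)\rceil$ times.
   - Draw $(z,i)$ uniformly from $Z\times[Q]$.
   - Deterministically compute $\hat u(z)$ with $G_z(\hat u(z))\le\min G_z+\gamma/2$.
   - Let $a$ be the $i$th arm of `Near`$(\hat u(z),\gamma)$, if there is one.
   - If $a$ passes `Test` and $z$ is the net point nearest its address, output $a$ and stop.
4. If every trial fails, or the budget runs out, output an arbitrary oracle answer.

## 5 Complexity analysis

### 5.1 Assumptions

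As in [1], $\|\theta_*^{(\ell)}\|\le1$ and the reward noise is conditionally $R$-sub-Gaussian. We take $\lambda\ge1$. The events

$$\hat{\mathcal E}_t=\{\|\theta_*^{(\ell)}-\hat\theta_t^{(\ell)}\|_{V_t}\le c\ \text{ for all }\ell\}$$

hold for all $t$ with probability at least $1-\delta$ [20]. Our upper bounds for `MOL-TS` are conditional on any history in $\hat{\mathcal E}_t$ and any $\mathcal A_t$. Set

$$\sigma=\frac c{\sqrt{d(\lambda+t)}},\qquad b=3c\sqrt{d/\lambda},\qquad N_t=(d\,t^{1/4})^k.$$

Each $y_m^{(\ell)}$ has covariance $\succeq\sigma^2I$, and

$$\mathbb E\|y_m^{(\ell)}\|_1\le\mathbb E\|\tilde\theta_m^{(\ell)}\|\le1+\frac c{\sqrt\lambda}+c\sqrt{\frac d\lambda}\le b,\qquad \frac{db}\sigma\le5d^2\sqrt t.\tag{1}$$

### 5.2 Challenges in selecting a uniform arm

Many front arms may crowd into a tiny region of weights, so searching by weight alone is inefficient. Many may also have nearly equal scores. If both happen at once, however, the arms are nearly tied: weights within $r$ and scores within $r$ give values within $O(r^2)$. An address records weight and score together. Thus a net of spacing about $\sqrt\gamma$ suffices, provided that few arms are ever within $\gamma$ of the optimum.

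### 5.3 Why does the sampling noise help?

The Gaussian samples rule out large near-ties at all weights simultaneously. For an integer $s\ge1$, set

$$B=3sb,\qquad\gamma=\frac{4^{-s}\sigma}{12d\sqrt L},\qquad Q=2^sM^L.\tag{2}$$

Call the scores *$s$-isolated* if $\|\tilde\mu_a\|_\infty\le B$ for every arm, and at most $Q$ arms are $\gamma$-optimal at each $u\in U$.

**Lemma 1 (Uniform isolation).** The scores fail to be $s$-isolated with probability at most $CM^L(s4^s)^kN_t^2\,2^{-s^2}$.

The proof is in Appendix B.

### 5.4 Worst-case bounds

**Theorem 1 (Size of a smoothed effective front).** Let $y^{(1)},\dots,y^{(L)}$ be independent and $\phi$-smooth, with $\mathbb E\|y^{(\ell)}\|_1\le b$. For every $\mathcal A\subseteq\{0,1\}^d$, the effective front $\mathcal C$ of the scores $a^\top y^{(\ell)}$ satisfies

$$\mathbb E|\mathcal C|\le L\,2^k\big(1+\sqrt{kdb\phi}\big)^k.$$

For coefficients in $[-1,1]$ this is $O((d\sqrt\phi)^k)$. Conversely, if $\phi\ge C$ and $d\ge C\log\phi$, some instance with independent coefficients in $[-1,1]$ has $|\mathcal C|\ge\big(d\sqrt\phi/(C\log^{3/2}\phi)\big)^k$ almost surely.

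**Corollary 1.** The front of `MOL-TS` satisfies $\mathbb E|\tilde{\mathcal C}_t|\le CM^LN_t$.

**Theorem 2 (Upper bounds).** Let $\Lambda(\varepsilon)=dM^C\exp\big(C\sqrt{\log(2dt/\varepsilon)}\big)$.

(a) `List` finds $\tilde{\mathcal C}_t$, and hence gives an exact selector, with at most $\Lambda(1)N_t$ expected calls.

(b) For $0<\varepsilon<1$, `Address-Select` with suitable parameters has error $\varepsilon$ and makes at most $\Lambda(\varepsilon)N_t^{\overline\alpha}$ calls.

**Theorem 3 (Lower bounds).** Fix $L,M,\lambda,R,\delta$. For all large $t$ there are a dimension $d=(\log t)^{O(1)}$, true parameters, and a deterministic history in $\hat{\mathcal E}_t$ with the following properties.

(a) On some arm set, every exact selector makes at least $t^{k/4-o(1)}$ expected calls.

(b) On some arm set, every selector with error $1/4$ makes at least $t^{\underline\alpha k/4-o(1)}$ expected calls.

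(c) On some arm set, $\mathbb E|\tilde{\mathcal C}_t|\ge t^{k/4-o(1)}$.

**Discussion of Theorems 1–3.** The proofs are in Appendices A, B and C. For $L\le3$ we have $\underline\alpha=\overline\alpha=1/2$. The quadratic saving does not persist: taking $p=2$ gives $\underline\alpha>1/2$ for $L\ge6$, and taking $p=\lfloor\sqrt L\rfloor$ gives $\underline\alpha\ge1-O(L^{-1/2})$. Theorem 3 permits arbitrary linear queries, including those that fix coordinates.

With $\varepsilon=T^{-2}$, a $T$-round run using `Address-Select` can be coupled to agree with `MOL-TS` except with probability $\delta+1/T$. None of our proofs uses the regret analysis of [1].

## 6 Discussions

One can select from the sampled effective front at a polynomially smaller cost than computing it, provided a small error is allowed. Without that allowance the worst-case exponents coincide.

The exponent of approximate selection remains open for $L\ge4$. Our bounds are asymptotic, and the subpolynomial factors are large. The lower bounds concern oracle access, so particular combinatorial families may admit faster methods.

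## References

1. S. Park, H. Ann, M. Oh. Thompson sampling for multi-objective linear contextual bandit. NeurIPS, 2025. arXiv:2512.00930.
2. M. Drugan, A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. IJCNN, 2013.
3. S. Lu, G. Wang, Y. Hu, L. Zhang. Multi-objective generalized linear bandits. IJCAI, 2019.
4. M. Q. Elahi, M. Kocaoglu, M. Ghasemi. Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret. arXiv:2611.29808.
5. M. Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551.
6. R. Beier, B. Vöcking. Random knapsack in expected polynomial time. JCSS, 2004.
7. H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. FOCS, 2009.
8. A. Moitra, R. O'Donnell. Pareto optimal solutions for smoothed analysts. STOC, 2011.
9. T. Brunsch, H. Röglin. Improved smoothed analysis of multiobjective optimization. JACM, 2015.
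10. J. Kelner, E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. FOCS, 2007.
11. E. Bach, S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197.
12. M. Ehrgott, A. Löhne, L. Shao. A dual variant of Benson's "outer approximation algorithm" for multiple objective linear programming. J. Global Optim., 2012.
13. F. Bökler, P. Mutzel. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. ESA, 2015.
14. G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
15. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
16. A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. SODA, 2021.
17. V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. Math. Program., 2015.
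18. G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Struct. Algorithms, 1998.
19. N. Amenta, D. Attali, O. Devillers. A tight bound for the Delaunay triangulation of points on a polyhedron. Discrete Comput. Geom., 2012.
20. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
21. H. Isermann. Proper efficiency and the linear vector maximum problem. Oper. Res., 1974.
22. P. McMullen. The maximum numbers of faces of a convex polytope. Mathematika, 1970.
23. S. Bubeck. Convex optimization: algorithms and complexity. Found. Trends Mach. Learn., 2015.
24. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge, 2014.

## A Proof of Theorem 1

We use two elementary facts. An affine space of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $2^j$ binary points. Also, the subdifferentials of a convex function at distinct points $u,u'$ have disjoint interiors, because $(g-g')^\top(u-u')\ge0$ for their respective elements.

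**Lemma 2.** Fix $Y\in\mathbb R^{d\times j}$, $j\ge1$, with columns $Y_i$, and let $y$ be $\phi$-smooth. For $u\in[0,1]^j$, let $F(u)$ be the set of arms maximizing $a^\top(y+Yu)$. Call $F(u)$ a *node* if $Y^\top F(u)$ has affine dimension $j$. Almost surely every node has at most $2^j$ arms. The expected number of nodes is at most $\big(j!\,d^j\phi^j\prod_i\|Y_i\|_1\big)^{1/2}$.

*Proof.* By conditioning, assume that $y$ has independent coordinates. Consider a set $F\subseteq\mathcal A$ for which $Y^\top F$ has dimension $j$. If $F$ has larger dimension, fix a nonzero $e\in\operatorname{span}(F-F)$ with $Y^\top e=0$. Then $F=F(u)$ forces $y^\top e=0$, a null event. So only sets of dimension $j$ matter, and the first claim follows.

For each such $F$, fix $j$ coordinates $J(F)$ onto which its affine hull projects injectively. Put $\nu(F)=\operatorname{vol}\operatorname{conv}(Y^\top F)$. Now fix $J$, condition on $y_{J^c}$, and consider sets with $J(F)=J$. The projection $\operatorname{conv}F_J$ is a full-dimensional lattice polytope, so its volume is at least $1/j!$.

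Let the columns of $E$ be a basis of $\operatorname{span}(F-F)$. The equality $F=F(u)$ forces $E^\top(y+Yu)=0$. This determines $y_J=\psi_F(u)$, where $\psi_F$ is affine with Jacobian

$$\frac{|\det E^\top Y|}{|\det E_J|}=\frac{\nu(F)}{\operatorname{vol}\operatorname{conv}F_J}\le j!\,\nu(F).$$

Let $U_F$ be the set of $u\in[0,1]^j$ at which $F$ is the set of maximizers when $y_J=\psi_F(u)$. Then

$$\mathbb P(F\text{ is a node}\mid y_{J^c})\le\phi^jj!\,\nu(F)\operatorname{vol}U_F.$$

Fix $u$. For the sets $F$ with $u\in U_F$, the polytopes $\operatorname{conv}F_J\subseteq[0,1]^j$ are subdifferentials of $y_J\mapsto\max_aa^\top(y+Yu)$ at distinct points. There are therefore at most $j!$ of them, and $\sum_F\operatorname{vol}U_F\le j!$. Summing over $J$ gives

$$\mathbb E\sum_{\text{nodes }F}\frac1{\nu(F)}\le\binom dj(j!)^2\phi^j\le j!\,d^j\phi^j.$$

For fixed $y$, the polytopes $\operatorname{conv}(Y^\top F)$ of the nodes are subdifferentials in $u$ at distinct points. They lie in a box with sides $\|Y_i\|_1$, so $\sum_F\nu(F)\le\prod_i\|Y_i\|_1$. The Cauchy–Schwarz inequality finishes the proof. ∎

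**Upper bound.** Scale a positive weight for a front arm so that its largest entry is $1$. There are $L$ choices for this entry, and the other entries range over $[0,1]^k$. Take a vertex of the polytope on which the arm is optimal in this cube. It lies in the relative interior of a $j$-dimensional face of the cube.

If $j=0$, the maximizer there is almost surely unique. If $j\ge1$, the maximizers form a node for that face; otherwise the arm would remain optimal along a segment through the vertex. Apply Lemma 2 conditionally on the $k$ objectives that index the cube, and then use independence and Jensen's inequality. This gives

$$\mathbb E|\mathcal C|\le L\sum_{j=0}^k\binom kj2^{k-j}\,2^j(kdb\phi)^{j/2}=L\,2^k\big(1+\sqrt{kdb\phi}\big)^k.$$

**Lower bound.** Let $n$ be the largest integer with $12L\beta n^2\le\phi$, where $\beta=\lfloor\log_2n\rfloor+1$. A *block* has $3\beta$ coordinates and stores $i$ and $i^2$ in binary, for some $i\in\{0,\dots,n\}$. A block of type $\ell\in[k]$ nominally contributes $i/n$ to objective $\ell$ and $-i^2/(2n^2)$ to objective $L$. Its nominal coefficients lie in $[-1,1]$.

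Take the product of $g=\lfloor d/(3\beta k)\rfloor$ blocks of each type, setting unused coordinates to zero. Draw each coefficient uniformly from an interval of length $1/\phi$ in $[-1,1]$ containing its nominal value. At weight $(u,1)$, changing a block of type $\ell$ from $i-1$ to $i$ gains

$$\frac1n\Big(u_\ell-\frac{i-1/2}n+e(u)\Big),$$

where $e$ is affine and its coefficients have absolute sum at most $1/(4n)$. Call the zero set of this gain a *wall*. On the cube, the gains within a block strictly decrease with $i$. Hence distinct cells of the wall arrangement in the open cube have distinct optimal arms.

Choose one wall of each type. Their equations form a contraction of the cube into its interior, so they meet in exactly one interior point. Almost surely no other wall passes through it: walls in one block are disjoint on the cube, and walls in other blocks have independent, continuously distributed offsets.

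We obtain $(gn)^k$ distinct vertices. In a generic direction, each is the unique lowest point of the closure of some cell. Thus $|\mathcal C|\ge(gn)^k$, with $n=\Theta(\sqrt{\phi/\log\phi})$ and $g=\Theta(d/\log\phi)$. ∎

**Proof of Corollary 1.** Let $a\in\tilde{\mathcal C}_t$ be optimal at a positive weight $w$, and let the samples $m_1,\dots,m_L$ attain its scores. Then $a$ also maximizes $a^\top\sum_\ell w_\ell y_{m_\ell}^{(\ell)}$. So $\tilde{\mathcal C}_t$ lies in a union of $M^L$ fronts of linear scores. Apply Theorem 1 with $\phi=1/\sigma$, and use (1). ∎

## B Analysis of `Address-Select`

By (1) and (2),

$$(B/\gamma)^{k/2}\le C(s4^s)^{k/2}N_t.\tag{3}$$

### B.1 Proof of Lemma 1

Fix $w\in\mathcal S^L$ and $(m_\ell)\in[M]^L$. The vector $y=\sum_\ell w_\ell y_{m_\ell}^{(\ell)}$ is $\phi$-smooth with $\phi=\sqrt L/\sigma$. Suppose more than $2^s$ arms are within $3\gamma$ of maximizing $a^\top y$. Then some $s+1$ of them have affinely independent projections $p_0,\dots,p_s$ onto a set $J$ of $s$ coordinates.

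Fix $J$ and these patterns, and condition on $y_{J^c}$. Let $c_i$ be the maximum of $a_{J^c}^\top y_{J^c}$ over arms with $a_J=p_i$. We must have

$$|(p_i-p_0)^\top y_J+c_i-c_0|\le3\gamma\qquad(i\in[s]).$$

The matrix of differences has nonzero integer determinant, so this region has volume at most $(6\gamma)^s$. A union bound over $J$ and the patterns gives probability at most

$$d^s2^{s(s+1)}(6\gamma\phi)^s=2^{-s^2}.$$

Take a further union bound over $[M]^L$ and over an $\ell_1$-net of $\mathcal S^L$ of radius $\gamma/B$ and size at most $C(B/\gamma)^k$. Also, $\|\tilde\theta_m^{(\ell)}\|$ has mean at most $b$ and is a $(b/3)$-Lipschitz function of a standard Gaussian. It therefore exceeds $B$ with probability at most $e^{-18s^2}$.

Outside these events, all scores are bounded by $B$. An arm that is $\gamma$-optimal at some weight is then $3\gamma$-optimal at the nearest net point. It is also $3\gamma$-optimal there for the linear objective formed from the samples attaining its scores. So there are at most $2^sM^L$ such arms. Equation (3) gives the stated probability. ∎

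### B.2 Proof of Theorem 2

Lemmas 3–6 assume $s$-isolation. The correctness of the three subroutines does not depend on this assumption.

**Lemma 3.** A probe with tolerance at most $\gamma$ takes at most $3dM^LQ$ calls.

*Proof.* Optimize each of the $M^L$ linear objectives $y$ at the given weight; the largest value is $f(u)$. For each $y$, search the binary tree of prefixes. Keep a prefix only if some arm extending it has linear value within the tolerance of $f(u)$. One call decides this, after adding $\pm(\|y\|_1+1)$ to the prescribed coordinates. Every kept prefix leads to a listed arm, so each search uses at most $2dQ$ calls. ∎

**Lemma 4.** `Test` accepts exactly the front arms, using at most $Q+C\log(B/\gamma)$ probes.

*Proof.* The region $P$ always contains $\{f_a=f\}$. If its centroid lies on $\partial U$, then all of $P$ does. Interior points of $U$ are the positive weights, so both answers are correct.

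Let $P_j,u_j,a_j$ be the region, centroid and cutting arm at step $j$, and put $\chi_j=f_{a_j}-f_a$. The arms $a_j$ are distinct. It suffices to count the cuts that leave a nonempty region. Call such a cut *short* if $\chi_j$ varies by at most $\gamma/2$ on $P_j$, and *long* otherwise.

Let $j$ be the last short cut. Since $\chi_j\le0$ somewhere on $P_j$, we have $\chi_j(u_j)\le\gamma/2$. For an earlier short cut $i$, we have $\chi_i(u_i)>0$, and hence $\chi_i(u_j)>-\gamma/2$. Thus every arm from a short cut is $\gamma$-optimal at $u_j$, and there are at most $Q$ short cuts.

For a long cut, the width $W$ of $P_j$ in direction $\nabla\chi_j$ exceeds $\rho=\gamma/(8B\sqrt k)$. Let $K_j$ be the $\rho$-neighbourhood of $P_j$, whose width in this direction is at most $3W$. By the centroid bound in Appendix D, $K_{j+1}$ misses the interior of the top slab of $K_j$ of thickness $W/L$. That slab contains a copy of $K_j$ scaled by $1/(3L)$. Hence

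$$\operatorname{vol}K_{j+1}\le\big(1-(3L)^{-k}\big)\operatorname{vol}K_j.$$

The sets $K_j$ are nested and each contains a ball of radius $\rho$. So there are at most $C\log(B/\gamma)$ long cuts. ∎

**Lemma 5 (Addresses).** Let $\bar f$ be an average of functions $f_a$ that are maximal at $u$, and let $g=\nabla\bar f$. For every $z$ and every $u'\in U$,

$$f(u')-\bar f(u')\le G_z(u')-\min G_z+\frac{\|Bu+g-z\|^2}{2B}.$$

Consequently, a trial outputs each front arm with probability exactly $1/n$, and outputs no other arm.

*Proof.* Expanding gives

$$G_z(u')-G_z(u)=f(u')-\bar f(u')+(Bu+g-z)^\top(u'-u)+\tfrac B2\|u'-u\|^2.$$

Completing the square proves the inequality.

The address of a front arm $a$ lies in $[-2B,3B]^k$. If $z$ is its nearest net point, the inequality shows that $a$ is $\gamma$-optimal at $\hat u(z)$. It therefore appears once in a list of length at most $Q$. Exactly one pair $(z,i)$ outputs it. Other arms fail `Test`. ∎

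**Lemma 6.** Let $h=|\tilde{\mathcal C}_t|$. `List` determines $\tilde{\mathcal C}_t$ using at most $C\min\{h^{\lfloor L/2\rfloor},\,Q^C(B/\gamma)^{k/2}\}$ probes.

*Proof.* An arm added at weight $w$ is optimal at $w+\tau\mathbf 1$ for small $\tau>0$, so it is a front arm. A probed vertex with $f(u)=f_S(u)$ is also a vertex of the epigraph of $f$. If that epigraph has $v$ vertices, there are thus at most $h+v$ probes.

At termination, convexity gives $f\le f_S$ on each cell of linearity of $f_S$, so $f=f_S$. Each front arm is a maximizer at some vertex and has therefore been returned by a probe. Membership in the front can now be decided without calls.

After truncation from above, the epigraph is a polytope in $\mathbb R^L$ with at most $h+L+1$ facets. Hence $v\le Ch^{\lfloor L/2\rfloor}$.

For the second bound, Lemma 5 gives $h\le n$. Give each vertex the address $Bu+g$, where $g$ is the average gradient of all its maximizers, of which there are at most $Q$. Assign it to the nearest point $z$ in a $\sqrt{\gamma B/Q}$-net of the address box. By Lemma 5, the average gap of these maximizers at the minimizer of $G_z$ is at most $\gamma/Q$. So each is $\gamma$-optimal there.

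Every vertex assigned to $z$ is therefore determined by $L$ tight constraints among at most $Q$ arms and the $L$ facets of $U$. This gives $v\le C(QB/\gamma)^{k/2}(Q+L)^L$. ∎

**Part (a).** Let $s_*$ be the least $s$ for which the scores are $s$-isolated. Lemmas 3 and 6, with (3), bound the number of calls by $Cd(M2^{s_*})^CN_t$. Lemma 1 gives $\mathbb P(s_*>s)\le2^{-s^2/2}$ for $s\ge C\sqrt{\log(2Mdt)}$. Summing this tail bounds the expectation by $\Lambda(1)N_t$.

**Part (b).** Use (2) with $s=\lceil C\sqrt{\log(2Mdt/\varepsilon)}\rceil$, so that isolation fails with probability at most $\varepsilon/2$. Assume that it holds.

If $h\le n^{1-\overline\alpha}$, then $h^{\lfloor L/2\rfloor}\le n^{\overline\alpha}$, and Step 2 finishes by Lemma 6. So if Step 3 is reached, each trial succeeds with probability $h/n\ge n^{-\overline\alpha}$. All trials fail with probability at most $\varepsilon/2$, and a successful output is uniform by Lemma 5. The total error is at most $\varepsilon$.

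The centre-of-gravity method computes $\hat u(z)$ with $C\log(B/\gamma)$ probes. By Lemmas 3 and 4, the number of calls under isolation is at most

$$CdM^LQ\,\big(Q+\log(B/\gamma)\big)\,n^{\overline\alpha}\log(2/\varepsilon)\le\Lambda(\varepsilon)N_t^{\overline\alpha}.$$

Take this number as the budget. ∎

## C Proof of Theorem 3

We construct a base arm set and many possible clusters of additional arms. Adding any one cluster moves most of the uniform distribution onto it, but one oracle call can detect at most one cluster.

### C.1 Clusters in reward space

Fix $1\le p\le L/2$ and put $j=\lceil L/p\rceil-1$. Split $\mathbb R^L$ into $p$ coordinate blocks, each of size between $2$ and $j+1$. For $x=(x_1,\dots,x_p)$, define $\|x\|_\circ=\sum_\nu\|x_\nu\|$. Its dual norm is $\max_\nu\|w_\nu\|$.

**Lemma 7.** There is $\kappa>0$, depending only on $L$, such that the following holds for small $\eta>0$ and $\rho=\kappa\eta^{1+j/k}$. There are $q=\Theta(\eta^{-(L-p)/2})$ and finite sets $X_0,\dots,X_q\subset(-2,2)^L$ satisfying:

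1. $|X_0|\le C\eta^{-j/2}$, and $|X_i|=3|X_0|$ for $i\ge1$.
2. $\{\|x\|_\circ\le1-\eta\}\subseteq\operatorname{conv}X_0\subseteq\{\|x\|_\circ\le1\}$.
3. For each $x\in X_i$ with $i\ge1$, some positive $w\in\mathcal S^L$ satisfies $w^\top(x-x')\ge3\rho$ for all other $x'\in X_i$, and $w^\top(x-x')\ge\eta/(2L)$ whenever $\|x'\|_\circ\le1$.
4. If $x\in X_i$ and $x'\in X_{i'}$ with $1\le i<i'$, then $\|(x+x')/2\|_\circ\le1-6\eta$.

*Proof.* Let $X_0$ be the union of $\sqrt\eta$-nets of the unit spheres of the blocks, with total size at most $C\eta^{-j/2}$. Its support function is at least $(1-\eta)\max_\nu\|w_\nu\|$, which proves item 2.

In each block, take a maximal $14\sqrt{p\eta}$-separated set of unit vectors with all entries at least $1/(2\sqrt L)$. The product of these sets has $q=\Theta(\eta^{-(L-p)/2})$ elements. Each element $\omega$ gives one cluster, as follows.

For $v\perp\omega$ with $\|v\|\le1/(2p)$, write $v_\nu=\zeta_\nu\omega_\nu+\xi_\nu$ with $\xi_\nu\perp\omega_\nu$. Then $\sum_\nu\zeta_\nu=0$. Define

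$$w(v)_\nu=(1+\eta\zeta_\nu)\omega_\nu+\sqrt\eta\,\xi_\nu,\qquad x(v)_\nu=\alpha_\nu\omega_\nu+\sqrt\eta\,\xi_\nu,$$

where $\alpha_\nu=\zeta_\nu+(1+2\eta-\eta\|v\|^2/2)/p\ge1/(2p)$. Direct multiplication gives

$$w(v)^\top x(v')=1+2\eta+\tfrac\eta2\big(\|v\|^2-\|v-v'\|^2\big).\tag{4}$$

The vectors $v$ range over a $k$-dimensional ball. Choose $3|X_0|$ of them at mutual distance at least $\eta^{j/(2k)}/C$, and let the cluster consist of their images $x(v)$.

For small $\eta$, the vector $w(v)$ is positive, its blocks have norm at most $1+\eta$, and $\|w(v)\|_1\le2L$. Normalizing it and using (4) proves item 3.

For item 4, note that $\|x(v)_\nu\|\le\alpha_\nu+p\eta\|\xi_\nu\|^2$, so $\|x(v)\|_\circ\le1+3\eta$. The direction of $x(v)_\nu$ is within $\sqrt\eta$ of $\omega_\nu$. Points $x,x'$ from different clusters thus have, in some block, unit directions $e,e'$ at distance at least $12\sqrt{p\eta}$. Then $\|e+e'\|\le2-36p\eta$. Both block norms are at least $1/(2p)$, so

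$$\|x+x'\|_\circ\le2(1+3\eta)-18\eta=2-12\eta.\qquad∎$$

### C.2 Encoding points as arms

**Lemma 8.** Let $\beta\ge1$ be an integer and $d_0=2L(\beta+1)^2$. There is a linear map $\bar\mu:\mathbb R^{d_0}\to\mathbb R^L$, with coefficients in $[-1,1]$, and there are binary vectors $e(i,x)$ for $0\le i<2^\beta$ and $x\in(-2,2)^L$, such that:

1. $\|\bar\mu(e(i,x))-x\|_\infty\le2^{-\beta}$, and $e(i,x)$ determines $i$.
2. If $i\ne i'$, then $e(i,x)+e(i',x')=a+a'$ for binary vectors $a,a'$ with $\|\bar\mu(a)-\bar\mu(a')\|_\infty\le2^{-\beta}$.

*Proof.* For each objective and each level $r=0,\dots,\beta$, use $\beta+1$ coordinates with coefficient $2^{-r}$ and $\beta+1$ with coefficient $-2^{-r}$. They contribute only to that objective. Write $i$ in binary in the first $\beta$ coordinates of both groups, where its contributions cancel. Write the $r$th binary digit of $|x^{(\ell)}|$ in the remaining coordinate of the appropriate sign. This proves item 1.

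If $i\ne i'$, the two encodings differ at every level of every objective. Give their common ones to both $a$ and $a'$. Process the other ones in decreasing order of coefficient magnitude, assigning each to $a$ or $a'$ so as to oppose the running difference. A difference of magnitude at most $2^{1-r}$ becomes at most $2^{-r}$ after any step at level $r$. Induction proves item 2. ∎

### C.3 The bandit instance

Set

$$\beta=\lceil L\log_2t\rceil,\qquad D=LM,\qquad r=\beta^4,\qquad d=d_0+2r^{D+2}.$$

The coordinates after the first $d_0$ are *padding*; extend $\bar\mu$ and the encodings by zero on them. Let $\bar y^{(\ell)}$ be the rows of $\bar\mu$, and put $\theta_*^{(\ell)}=\bar y^{(\ell)}/\sqrt d$.

Use noiseless rewards. Offer each standard basis vector as the only arm in $n_0=\lfloor(t-1)/d\rfloor$ rounds, and offer only $0$ in the remaining rounds before $t$. Then

$$V_t=(\lambda+n_0/d)I,\qquad\hat\theta_t^{(\ell)}=\frac{n_0/d}{\lambda+n_0/d}\,\theta_*^{(\ell)},$$

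so $\hat{\mathcal E}_t$ holds. Up to a common positive factor, which we drop,

$$y_m^{(\ell)}=\bar y^{(\ell)}+\sigma'g_m^{(\ell)},\qquad\sigma'=\frac{cd^{3/2}\sqrt{\lambda+n_0/d}}{n_0}=t^{-1/2+o(1)},$$

where the $g_m^{(\ell)}$ are independent standard Gaussian vectors.

Put $\tau=100Dd\sigma'=t^{-1/2+o(1)}$. By Markov's inequality applied to $\sum_{\ell,m}\|g_m^{(\ell)}\|_1$, with probability at least $0.99$,

$$\|\tilde\mu_a-\bar\mu(a)\|_\infty\le\tau\quad\text{for every }a\in\{0,1\}^d.\tag{5}$$

Apply Lemma 7 with the following choices.

- For part (a), take $p=1$ and $\eta=10L\tau$. Then $q=t^{k/4-o(1)}$ and $\rho=t^{-1+o(1)}$.
- For part (b), take the $p$ attaining $\underline\alpha$, and choose $\eta$ so that $\rho=2\tau$. Then $q=\Theta\big(\tau^{-k(L-p)/(2(k+j))}\big)=t^{\underline\alpha k/4-o(1)}$.

In both cases, for large $t$,

$$q<2^\beta,\qquad2^{-\beta}\le t^{-2}\le\min\{\tau,\rho/2\},\qquad\tau\le\eta/(10L).$$

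Call $a\in\{0,1\}^d$ a *filler* if $\|\bar\mu(a)\|_\circ\le1-5\eta$. Let the base set $\mathcal B_0$ consist of all fillers and the arms $e(0,x)$ for $x\in X_0$. This set is deterministic.

For $x\in X_i$ with $i\ge1$, let $a_x$ be $e(i,x)$ with padding specified below. Put $\mathcal K_i=\{a_x:x\in X_i\}$ and $\mathcal B_i=\mathcal B_0\cup\mathcal K_i$. We choose the padding so that, with probability at least $0.9$, both (5) and

$$\|\tilde\mu_{a_x}-x\|_\infty\le\rho\quad\text{for all cluster points }x\tag{6}$$

hold. In part (b), zero padding suffices because $\rho=2\tau$.

**Padding for part (a).** Here the padding cancels the sampling noise. Let $\Gamma_\iota\in\mathbb R^D$ collect the $\iota$th coordinates of all the $g_m^{(\ell)}$. For a cluster point, let $z$ be minus the sum of $\Gamma_\iota$ over the support of $e(i,x)$. This Gaussian has covariance $\preceq d_0I$, so $\|z\|\le\sqrt r$ except with probability $e^{-\Omega(\beta^2)}$. Condition on such a $z$.

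Split the padding into $r^{D+1}$ groups of size $2r$. In one group, let $H$ count the $r$-subsets whose sum of $\Gamma_\iota$ is within $t^{-2}$ of $z$. Let $\pi_0$ be $(2\pi)^{-D/2}$ times the volume of a ball of radius $t^{-2}$.

Each subset succeeds with probability between $e^{-2}r^{-D/2}\pi_0$ and $\pi_0$. Two distinct subsets both succeed with probability at most $\pi_0^2$, since one contains a Gaussian absent from the other. For large $t$ we have $\binom{2r}r\pi_0\ge1$, and therefore

$$\mathbb P(H>0)\ge\frac{(\mathbb EH)^2}{\mathbb EH^2}\ge\tfrac12e^{-4}r^{-D}.$$

All groups fail with probability $e^{-\Omega(r)}$. Use the first successful subset as the padding of $a_x$, or zero if there is none. There are only polynomially many cluster points, so all succeed with probability $1-o(1)$. Their score errors are then at most $2^{-\beta}+\sigma't^{-2}\le\rho$, which is (6).

### C.4 Counting calls

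**A cluster occupies most of its front.** Assume (5) and (6). For $w\in\mathcal S^L$, put $W=\max_\nu\|w_\nu\|\ge1/L$. Every filler has weighted score at most $(1-5\eta)W+\tau$. Some arm $e(0,x)$ has weighted score at least $(1-\eta)W-2\tau$, which is larger. So no filler lies on the front of $\mathcal B_i$.

At the weight in item 3 of Lemma 7, the arm $a_x$ beats the rest of its cluster by at least $\rho$. It beats every arm of $\mathcal B_0$ by at least $\eta/(2L)-4\tau>0$. Thus $\mathcal K_i$ makes up at least three quarters of the front of $\mathcal B_i$.

In part (b), $\mathcal B_i$ is deterministic, so a selector run on it outputs an arm of $\mathcal K_i$ with probability at least $0.9\cdot\frac34-\frac14>0.4$. In part (a), $\mathcal B_i$ depends on the samples. But there are finitely many arm sets, so an exact selector is almost surely exact on all of them simultaneously. The same bound follows.

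**One call detects at most one cluster.** Take $a_x\in\mathcal K_i$ and $a_{x'}\in\mathcal K_{i'}$ with $i\ne i'$. By Lemma 8, giving one padding to each summand, we can write $a_x+a_{x'}=a+a'$. Both $\bar\mu(a)$ and $\bar\mu(a')$ are within $2^{1-\beta}\le2\tau$ of $(x+x')/2$ in the supremum norm. Item 4 of Lemma 7 then shows that $a$ and $a'$ are fillers.

A query, with lexicographic tie-breaking, defines a total order on $\mathbb R^d$ that respects addition. Hence $a_x$ and $a_{x'}$ cannot both beat every arm of $\mathcal B_0$. Each query is therefore answered differently on $\mathcal B_i$ and $\mathcal B_0$ for at most one $i$.

**Conclusion.** Fix the samples and the selector's random seed, and suppose it makes $K$ calls on $\mathcal B_0$. For all but at most $K$ indices $i$, its run on $\mathcal B_i$ is identical. The output of that run belongs to at most one cluster. Taking expectations,

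$$\mathbb EK+1\ \ge\ \sum_{i=1}^q\mathbb P(\text{the output on }\mathcal B_i\text{ lies in }\mathcal K_i)\ \ge\ 0.4\,q.$$

This proves (a) and (b), with $\mathcal A_t=\mathcal B_0$.

For (c), take the $q$ unit vectors $\omega$ used in part (a), and offer the arms $e(0,\omega)$. Distinct vectors satisfy $\omega^\top(\omega-\omega')\ge98\eta$. Under (5), the arm $e(0,\omega)$ therefore wins at weight $\omega/\|\omega\|_1$ by at least $98\eta/L-4\tau>0$. All $q=t^{k/4-o(1)}$ arms then lie on the front. ∎

## D Additional technical tools

**Positive weights [21].** A point of a polytope in $\mathbb R^L$ is undominated in that polytope if and only if it maximizes a linear functional with strictly positive coefficients.

**Upper bound theorem [22].** A polytope in $\mathbb R^L$ with $n$ facets has at most $Cn^{\lfloor L/2\rfloor}$ vertices.

**Centre-of-gravity method [23, Theorem 2.1].** Let $G$ be convex on a convex body in $\mathbb R^k$, with $|G|\le A$, and let $0<\gamma\le A$. A deterministic method finds a point of value at most $\min G+\gamma$ using $O(k\log(2A/\gamma))$ evaluations of $G$ and a subgradient.

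**Centroid bound [24].** In any direction, the centroid of a $j$-dimensional compact convex set is at least $1/(j+1)$ of the width away from each of the two supporting hyperplanes.
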